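# Consensus on the Auxiliary Variables and the Stable Step Size of Distributed GTD2(λ) with Heavy-Tailed Traces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how the stable constant step size $\alpha$ of distributed off-policy GTD2(λ) depends on the number $N$ of agents. The eligibility traces are only required to have moments of some order $\kappa\in(1,2)$. The problems are uniformly mixing and well conditioned, and the consensus matrix is fixed and doubly stochastic, with largest entry $\sigma$. We prove stability when $\alpha$ and $N\sigma^{\nu\kappa}\alpha^{\kappa-1}$ are small relative to the inverse of a power of the network mixing time. Here $\nu=1$ if consensus is applied to the auxiliary variables, and $\nu=1/2$ otherwise. On rapidly mixing networks with self-weights comparable to $\sigma$, the resulting exponent of $N$ is sharp in the worst case. Beyond it, some problem makes the network diverge exponentially, although every agent alone would be stable. For a fixed two-state problem on the complete graph, consensus on the auxiliary variables gives a convergence rate bounded below uniformly in $N$. Without it, the best rate over small equal step sizes decays as a power of $N$, which we determine.**

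## I. Introduction

Consensus-based learning rests on the expectation that cooperation helps. Averaging reduces noise, so a larger network should tolerate a step size at least as large as a single agent does. Gains of this kind are known for stochastic gradient methods [4] and for federated reinforcement learning (RL) with bounded update coefficients [5].

Off-policy RL with eligibility traces is a harder case. The traces contain products of importance sampling ratios, so they are typically unbounded and may have infinite variance [7]. Gradient temporal-difference algorithms [6] nevertheless have convergence guarantees in this setting [8], [9]. A distributed version without traces was analyzed for independent samples in [3], where cooperation was found to improve stability.

Two distributed versions of GTD2(λ) are compared in [1], [2]. AlgA applies consensus only to the value function parameters, while AlgB applies it to the *auxiliary variables* as well. Both converge weakly as the step size tends to zero on a fixed network. It is suggested in [1] that AlgB can be faster and that connectivity should matter, but both questions are left open there.

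In this paper we answer these questions for heavy-tailed traces and rapidly mixing networks. The convergence rate is limited by the *largest stable step size*, which the limit ODE does not reveal.

- Theorem 1 gives a stability condition, explicit in the network, for uniformly mixing and well-conditioned problems whose traces have moments of order $\kappa\in(1,2)$.
- Theorem 2 constructs problems, depending on the step size and the network, on which the algorithms diverge. The two theorems give the same exponent on rapidly mixing networks whose self-weights are comparable to the largest weight.
- Theorem 3 treats one fixed two-state problem on the complete graph. For every fixed pair of small step sizes, AlgA diverges once there are enough agents. AlgB is stable for all $N$ at one common step size.

To our knowledge, these thresholds are new. The closest results we know concern the tails of decentralized SGD with independent data [10] and the loss of linear speedup on time-varying digraphs [11]. Growth caused by coupling individually decaying random systems is familiar in ecology [12]. Our stability proof uses classical averaging over short windows. The proof of Theorem 2 adapts the subharmonicity method for Lyapunov exponents [13]–[15].

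Section II defines the algorithms, and Section III contains the theorems and their proofs. Section IV derives the critical exponents and states the limitations.

## II. Distributed Gradient Temporal Difference Algorithms

### A. Problem Formulation. Definition of the Algorithms

Consider a finite state space, a target transition matrix $P$, a discount factor $\gamma\in(0,1)$ and features $\phi(s)\in\mathbb R^p$. Agent $i$ observes a Markov chain $S_i(n)$ with transition matrix $P^{(i)}$, where $P^{(i)}_{ss'}=0$ implies $P_{ss'}=0$. Its transition $(s,s')$ at time $n$ determines a reward $R_i(n)$ and the ratio $\rho_i(n)=P_{ss'}/P^{(i)}_{ss'}$.

Write $\phi_i(n)=\phi(S_i(n))$. For state-dependent parameters $\lambda_i(s)\in[0,1]$, the trace is

$$e_i(n)=\gamma\lambda_i(S_i(n))\rho_i(n-1)e_i(n-1)+\phi_i(n).\tag{1}$$

Define

$$\hat G_i(n)=\rho_i(n)e_i(n)(\gamma\phi_i(n+1)-\phi_i(n))^T,\qquad \hat b_i(n)=\rho_i(n)R_i(n)e_i(n),\qquad \hat H_i(n)=\phi_i(n)\phi_i(n)^T.$$

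The local updates of [1], with equal objective weights, are

$$\theta_i'=\theta_i-\alpha\hat G_i^Tw_i,\qquad w_i'=w_i+\beta(\hat G_i\theta_i+\hat b_i-\hat H_iw_i).\tag{2}$$

Both algorithms then set $\theta_i(n+1)=\sum_ja_{ij}\theta_j'(n)$. AlgA sets $w_i(n+1)=w_i'(n)$, whereas AlgB sets $w_i(n+1)=\sum_ja_{ij}w_j'(n)$. We take $\beta=\alpha\le1$, except in Theorem 3a), and put

$$\nu=1/2\ \text{ for AlgA},\qquad \nu=1\ \text{ for AlgB}.$$

Our assumptions involve constants $\kappa>1$ and $K\ge1$.

(A1) The chains are independent and stationary on $n\in\mathbb Z$, with invariant laws $\xi_i$, and $\max_s\|(P^{(i)})^n(s,\cdot)-\xi_i\|_1\le Ke^{-n/K}$. Also, $\|\phi\|\le1$, $|R_i|\le1$ and $\rho_i\le K$.

(A2) For all $i$, $s$ and $n$,

$$E\Big\{\prod_{k=1}^n\big(\gamma\lambda_i(S_i(k))\rho_i(k-1)\big)^\kappa\,\Big|\,S_i(0)=s\Big\}\le Ke^{-n/K}.$$

We use the stationary solution of (1), and denote the means of $\hat G_i,\hat b_i,\hat H_i$ by $G_i,b_i,H_i$.

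(A3) $H_i\succeq I/K$, and the singular values of $\bar G=N^{-1}\sum_iG_i$ are at least $1/K$.

Under (A1), the expectation in (A2) is at most $(\gamma^\kappa K^{\kappa-1})^n$. Hence (A2) always holds for some $\kappa>1$, after enlarging $K$.

## III. Stability Analysis

Until the end of the proof of Theorem 1, we take $1<\kappa<2$, and $c,C$ denote positive constants depending only on $\kappa,K,p$. The $L^q$ norm is denoted by $\|\cdot\|_q$.

### A. Prerequisites

Let $\mu_i(n)=1+\|\hat G_i(n)\|+\|\hat b_i(n)\|$.

*Lemma 1:* Let (A1) and (A2) hold, and let $U$ be any of $\hat G_i,\hat b_i,\hat H_i,\mu_i$. Then $\|U(0)\|_\kappa\le C$ and

$$\Big\|\sum_{k=0}^{T-1}(U(k)-EU)\Big\|_\kappa\le CT^{1/\kappa}.$$

For $U=\hat H_i$, the $L^q$ norm of this sum is at most $C_q\sqrt T$ for every $q\ge2$.

*Proof:* Let $\mathcal F_n$ be generated by the states up to time $n$. The variable $U(k)$ is a function of the current transition and the trace, and is $C$-Lipschitz in the trace. Expand (1) as a series and keep the terms of age at most $l$.

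By (A2), $\|U(k)\|_\kappa\le C$, and the truncation changes $U(k)$ by at most $Ce^{-cl}$ in $L^\kappa$. The truncated variable has a bounded conditional mean given $S_i(k-l)$. Taking $l=\lfloor j/2\rfloor$ and using (A1), we get

$$\|E\{U(k)|\mathcal F_{k-j}\}-EU\|_\kappa\le Ce^{-cj}.$$

Now use the standard decomposition

$$U(k)-EU=\sum_{j\ge-1}\big(E\{U(k)|\mathcal F_{k-j}\}-E\{U(k)|\mathcal F_{k-j-1}\}\big).$$

For fixed $j$, the summands are martingale differences in $k$, with $L^\kappa$ norm at most $Ce^{-cj}$. Apply coordinatewise the inequality $E|\sum_kD_k|^\kappa\le2\sum_kE|D_k|^\kappa$ for martingale differences [16], and sum over $j$. For $\hat H_i$ the differences are bounded by $Ce^{-cj}$, so Azuma's inequality gives the last claim. ■

### B. Global Model

Let $X$ collect all $\theta_i$ and $w_i$. Both algorithms have the form

$$X(n+1)=\mathcal A\big[(I+\alpha\hat M(n))X(n)+\alpha\hat B(n)\big].\tag{3}$$

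Here $\mathcal A$ is the consensus step, $\hat B$ has blocks $(0,\hat b_i)$, and $\hat M$ is block diagonal with blocks

$$\begin{bmatrix}0&-\hat G_i^T\\ \hat G_i&-\hat H_i\end{bmatrix}.$$

Write $M=E\hat M$ and $B=E\hat B$. Let $\Psi_n$ be the product of the first $n$ matrices $\mathcal A(I+\alpha\hat M(k))$. By the subadditive ergodic theorem [17], in any operator norm,

$$\Lambda=\lim_n\tfrac1n\log\|\Psi_n\|=\lim_n\tfrac1nE\log\|\Psi_n\|=\inf_n\tfrac1nE\log\|\Psi_n\|\quad\text{w.p.1}.$$

If $\Lambda<0$, initial conditions are forgotten exponentially. We then call the algorithm *stable*, with *convergence rate* $-\Lambda$.

If $\Lambda>0$, we say that it *diverges*. Indeed, given the data, the initial points with $\|X(n)\|\le n^{-2}\|\Psi_n\|$ lie in a slab of width $O(n^{-2})$. By the Borel–Cantelli lemma and Fubini's theorem, $\|X(n)\|$ then grows exponentially w.p.1, for almost every $X(0)$. The parameters $\theta_i$ are unbounded as well, since bounded $\theta_i$ would permit only linear growth of the $w_i$ in (2).

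### C. Communication Part of the Algorithms

(A4) The matrix $A=[a_{ij}]$ is fixed and doubly stochastic. There is an integer $\ell\ge1$ such that $|(A^\ell)_{ij}-1/N|\le1/(2N)$ for all $i,j$.

We call $\ell$ the mixing time. Put

$$\sigma=\max_{i,j}a_{ij},\qquad Q=N\sigma^{\nu\kappa}\alpha^{\kappa-1},\qquad \bar a_{ji}=\sup_{k\ge1}(A^k)_{ji}.$$

The matrices $E_k=A^k-\mathbf1\mathbf1^T/N$ satisfy $E_{k+\ell}=E_kE_\ell$ and $E_{k+1}=AE_k$. Consequently, for $k\ge1$,

$$\frac1N\le\bar a_{ji}\le\sigma,\qquad\sum_i\bar a_{ji}\le2\ell,\qquad|(E_k)_{ji}|\le2^{-\lfloor k/\ell\rfloor}\bar a_{ji}.\tag{4}$$

For all $k\ge0$, the absolute row sums of $E_k$ are at most $2\cdot2^{-\lfloor k/\ell\rfloor}$.

For a family $y=(y_i)$ of numbers or vectors, define

$$[y]=\max_j\Big(\sum_i\bar a_{ji}\|y_i\|^{1/\nu}\Big)^\nu.$$

This is a norm, it dominates $N^{-1}\sum_i\|y_i\|$, and $[\mathbf1]\le2\ell$. In Lemma 2 and Theorem 1 we use

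$$\|X\|=\max_i\|\theta_i\|+[w]\ \text{ for AlgA},\qquad \|X\|=\max_i\|(\theta_i,w_i)\|\ \text{ for AlgB}.$$

Let $\Pi=\lim_k\mathcal A^k$ and $L=\Pi M\Pi$. Then $\|\Pi\|\le1$ and $\|L\|\le C\ell$. The limit ODEs of [1] are $\dot X=LX+\Pi B$ on the range of $\Pi$.

*Lemma 2:* Under (A1)–(A4), $\|e^{tL}\Pi\|\le C\ell e^{-c_0t}$, where $c_0>0$ depends only on $\kappa,K,p$. The limit ODE has a unique equilibrium $X^*$, and $\|X^*\|\le C\ell$.

*Proof:* The homogeneous ODE can be written as $\dot\theta=-\mathsf G^Tv$, $\dot v=\mathsf G\theta-\mathsf Hv$.

For AlgB, take $v=w$, $\mathsf G=\bar G$ and $\mathsf H=N^{-1}\sum_iH_i$. For AlgA, stack the $w_i/\sqrt N$ into $v$ and the $G_i/\sqrt N$ into $\mathsf G$, and take $\mathsf H=\mathrm{diag}\{H_i\}$. In both cases $\|\theta\|/K\le\|\mathsf G\theta\|\le C\|\theta\|$ and $I/K\preceq\mathsf H\preceq I$.

For a small constant $\delta>0$, the function $V=\|\theta\|^2+\|v\|^2-\delta\langle\mathsf G\theta,v\rangle$ is equivalent to $\|\theta\|^2+\|v\|^2$, and

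$$\dot V=-2\langle v,\mathsf Hv\rangle+\delta\|\mathsf G^Tv\|^2-\delta\|\mathsf G\theta\|^2+\delta\langle\mathsf G\theta,\mathsf Hv\rangle\le-cV.$$

This proves the bound for AlgB. For AlgA it gives $\|\theta(t)\|\le Ce^{-ct}\|X(0)\|$, because $\|v\|\le[w]$. Variation of constants then gives $\|w_i(t)\|\le Ce^{-ct}(\|w_i(0)\|+\|X(0)\|)$, and the bound follows.

Exponential stability in $(\theta,v)$ yields a unique equilibrium with $\|\theta^*\|+\|v^*\|\le C$. For AlgA, each $w_i^*=H_i^{-1}(G_i\theta^*+b_i)$ is bounded as well. ■

Define the adapted norm

$$|X|_*=\|(I-\Pi)X\|+\sup_{t\ge0}e^{c_0t}\|e^{tL}\Pi X\|.$$

By Lemma 2,

$$\|X\|\le|X|_*\le C\ell\|X\|,\qquad|e^{tL}\Pi X|_*\le e^{-c_0t}|X|_*.\tag{5}$$

### D. Stability and Divergence Proofs

*1) Stability:*

*Theorem 1:* Let (A1)–(A4) hold with $1<\kappa<2$. There are constants $c_1,C_1>0$, depending only on $\kappa,K,p$, with the following property. If $0<\epsilon\le1$ and

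$$\alpha+Q\le c_1(\epsilon/\ell)^{C_1},\tag{6}$$

then $\Lambda\le-c_0\alpha/4$ and

$$\limsup_{n\to\infty}P\{\max_i\|\theta_i(n)-\theta^*\|>\epsilon\}\le\epsilon.$$

Here $\theta^*$ is the limit point of the algorithm considered.

*Proof:* To treat both claims together, multiply $\hat B$ in (3) by $u\in\{0,1\}$. Put

$$\tilde X=X-uX^*,\qquad\eta(n)=\|X(n)\|+u,\qquad V(n)=\max\{|\tilde X(n)|_*,\epsilon u\}.$$

*Step 1. Windows.* Let $\tau_0$ be a sufficiently small constant multiple of $\epsilon\ell^{-4}$. Choose an integer $T$ with $\tau=\alpha T\in[\tau_0/2,\tau_0]$. By (6), we may assume that $\alpha$ and $Q$ are below any prescribed power of $\tau$, and in particular that $\alpha\le\tau^3$. We write $C_\tau$ for quantities bounded by $C\tau^{-C}$.

Sums over $k$ run over the window $0\le k<T$. Let

$$Y_i=\alpha\sum_k\mu_i(k),\qquad Y_i'=\alpha\sum_k\mu_i(k)\big(2^{-\lfloor k/\ell\rfloor}+2^{-\lfloor(T-k)/\ell\rfloor}\big).$$

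Let $Z_i$ be $Y_i'$ plus the four quantities $\alpha\|\sum_k(U(k)-EU)\|$ from Lemma 1, and let $Z_i^H$ be the one with $U=\hat H_i$. The $Z_i$ are independent. With $\Xi=\sum_i(\sigma^\nu Z_i)^\kappa$, we have

$$\tau\le Y_i\le C\tau+Z_i,\qquad\|Z_i\|_\kappa\le C\ell\alpha^{1-1/\kappa},\qquad E\Xi\le C_\tau Q.\tag{7}$$

Call the window *good* if $[Z]\le\tau^2$ and, for AlgA, also $\max_iZ_i^H\le\tau^2$. Otherwise call it *bad*.

*Step 2. Good windows.* From (3),

$$X(n)=\mathcal A^nX(0)+\alpha\sum_{k<n}\mathcal A^{n-k}\big(\hat M(k)X(k)+u\hat B(k)\big).\tag{8}$$

Measure a trajectory by maximizing the size of each block over the window and then taking the norm $\|\cdot\|$. In this trajectory norm, the linear operator defined by the sum in (8) has norm at most $2[Y]$. For AlgB this is immediate from the definition of $\bar a$. For AlgA use $\|\hat H_i\|\le1$ and the Cauchy–Schwarz bound $\sum_i\bar a_{ji}Y_i\|y_i\|\le[Y][y]$. The forcing term has norm at most $u[Y]$.

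On a good window $[Y]\le C\ell\tau\le1/4$. Hence replacing $X(k)$ by $\mathcal A^kX(0)$ in (8) causes an error of at most $C\ell^2\tau^2\eta(0)$.

At $n=T$ we make three further replacements.

- Replacing the powers of $\mathcal A$ inside the sum by $\Pi$ costs at most $C[Y']\eta(0)$, by (4).
- Replacing $\mathcal A^T$ by $\Pi$ costs at most $C(\ell/T)\eta(0)\le C\ell\tau^2\eta(0)$.
- Replacing $\hat M,\hat B$ by their means costs at most $C[Z]\eta(0)$, plus $\max_iZ_i^H\,\eta(0)$ for AlgA.

Since $LX^*+\Pi B=0$ and $\|\Pi+\tau L-e^{\tau L}\Pi\|\le C\ell^2\tau^2$, we obtain

$$\|\tilde X(T)-e^{\tau L}\Pi\tilde X(0)\|\le C\ell^2\tau^2\eta(0).$$

Moreover, $\eta(0)\le C\ell V(0)/\epsilon$. By (5) and the choice of $\tau_0$,

$$|\tilde X(T)|_*\le\big(e^{-c_0\tau}+C\ell^4\tau^2/\epsilon\big)V(0)\le e^{-c_0\tau/2}V(0).\tag{9}$$

*Step 3. Bad windows.* Let $\Gamma\ge1$ be the supremum of $\eta(T)/\eta(0)$ over $X(0)$ and $u$. We claim that

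$$P\{\text{bad}\}+E\{\log\Gamma;\ \text{bad}\}\le C_\tau(\alpha+Q).\tag{10}$$

We use Gronwall's inequality in the following form, for nonnegative sequences:

$$F(n)\le a+\tfrac12F(n)+\sum_{k<n}d_kF(k)\ \ (n\le T)\quad\Longrightarrow\quad F(T)\le2a\,e^{2\sum_kd_k}.\tag{11}$$

*AlgA.* Since $\kappa<2$, we have $[Z]\le(\sigma\sum_iZ_i^2)^{1/2}\le\Xi^{1/\kappa}$. Thus $P\{[Z]>\tau^2\}\le C_\tau Q$.

The bounds $Q\le1$ and $\sigma\ge1/N$ give $N\le\alpha^{-2(\kappa-1)/(2-\kappa)}$. Lemma 1 with a large $q=q(\kappa)$ therefore yields

$$P\{\max_iZ_i^H>\tau^2\}\le C_\tau N\alpha^{q/2}\le C_\tau\alpha.$$

It remains to show that $\log\Gamma\le C(1+\Xi)$. Put

$$\Theta(n)=u+\max_{k\le n}\max_j\|\theta_j(k)\|,\qquad y_i(n)=\alpha\sum_{k<n}\mu_i(k)\Theta(k)\le Y_i\Theta(n).$$

Because $\|I-\alpha\hat H_i\|\le1$, we have $\|w_i(n)\|\le\|w_i(0)\|+y_i(n)$.

Let $\mathcal I=\{i:Z_i>\tau\}$. By (7), $Y_i\le CZ_i$ on $\mathcal I$, and $\sum_{i\notin\mathcal I}\bar a_{ji}Y_i^2\le1/2$. Define

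$$F(n)=\Theta(n)+\sqrt\sigma\sum_{i\in\mathcal I:\ \sqrt\sigma Y_i>1}y_i(n).$$

For $i\in\mathcal I$ we then have $\sigma y_i(n)\le\min\{\sigma Y_i,\sqrt\sigma\}F(n)$. Insert these bounds in the $\theta$-part of (8), and add the second term of $F$. This gives the premise of (11) with

$$a=(1+[Y])\eta(0),\qquad d_k=2\alpha\sum_{i\in\mathcal I}\mu_i(k)\min\{\sigma Y_i,\sqrt\sigma\}.$$

Since $\min\{x^2,x\}\le x^\kappa$ for $x\ge0$, we get $\sum_kd_k\le C\Xi$. Finally, $[w(T)]\le[w(0)]+[Y]F(T)$ and $[Y]\le1+\Xi^{1/\kappa}$. Hence $\log\Gamma\le C(1+\Xi)$, which proves (10).

*AlgB.* Let $q=q(\kappa)$ be large, $h=\tau^2/(2q)$ and $\mathcal I=\{i:\sigma Z_i>h\}$. By (7), $P\{\mathcal I\ne\emptyset\}\le C_\tau Q$. Let $Z_i'=Z_i$ outside $\mathcal I$, and $Z_i'=0$ on $\mathcal I$.

For fixed $j$, the variables $\bar a_{ji}Z_i'$ are independent and lie in $[0,h]$. Their sum has mean at most $C\ell^2\alpha^{1-1/\kappa}\le\tau^2/2$, and variance

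$$v\le2\ell\sigma(h/\sigma)^{2-\kappa}\max_iEZ_i^\kappa\le C_\tau(\sigma\alpha)^{\kappa-1}.$$

By Bennett's inequality [18], the sum exceeds its mean by $qh$ with probability at most $(ev/(qh^2))^q$. So the event $\mathcal E=\{[Z']>\tau^2\}$ has probability at most $C_\tau N(\sigma\alpha)^{(\kappa-1)q}$. Since $Q\le1$ implies $N\le(\sigma\alpha)^{-\kappa}$, we can choose $q$ so that

$$P(\mathcal E)\le C_\tau(\alpha/N)^{\kappa/(\kappa-1)}.$$

A bad window requires $\mathcal E$ or $\mathcal I\ne\emptyset$, so $P\{\text{bad}\}\le C_\tau(\alpha+Q)$.

Outside $\mathcal E$ we have $\sum_{i\notin\mathcal I}\bar a_{ji}Y_i\le1/2$. Then (8) gives the premise of (11) for $F(n)=\max_{k\le n}\eta(k)$, with $a=\eta(0)$ and $d_k=\alpha\sigma\sum_{i\in\mathcal I}\mu_i(k)$. Here $\sum_kd_k\le C_\tau\Xi$, so $\log\Gamma\le1+C_\tau\Xi$.

On $\mathcal E$ use the crude bound $\log\Gamma\le\sum_iY_i$. Its $L^\kappa$ norm is at most $CN$, so Hölder's inequality gives $E\{\log\Gamma;\mathcal E\}\le C_\tau\alpha$. This proves (10).

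*Step 4. Combining the windows.* On every window, (5) gives $|\tilde X(T)|_*\le C\Gamma V(0)/\tau$. Together with (9) and (10), this yields a stationary sequence $\zeta_k\ge0$, depending only on the data, such that

$$|\tilde X((k+1)T)|_*\le e^{\zeta_k-c_0\tau/2}V(kT),\qquad E\zeta_k\le C_\tau(\alpha+Q)\le c_0\epsilon\tau/4.$$

For $u=0$ we obtain $E\log|\Psi_T|_*\le-c_0\tau/4$, and hence $\Lambda\le-c_0\alpha/4$.

For $u=1$, the numbers $x_k=\log(V(kT)/\epsilon)\ge0$ satisfy

$$x_{k+1}\le\max\{0,\ x_k+\zeta_k-c_0\tau/2\}.$$

By the maximal ergodic inequality, with probability at least $1-\epsilon$ all the averages $l^{-1}\sum_{j=k-l}^{k-1}\zeta_j$, $l\ge1$, are at most $c_0\tau/4$. On this event $x_k=0$ as soon as $kc_0\tau/4\ge x_0$. Apply the same argument with each of the starting times $0,\dots,T-1$. ■

*2) Divergence on general networks:*

*Theorem 2:* Let $\kappa>1$, $0<\epsilon<1$ and $D\ge1$. There are $K$ and $\alpha_0>0$, depending only on these three numbers, with the following property. Let (A4) hold, $\alpha\le\alpha_0$ and $t=\lceil\alpha^{\epsilon-1}\rceil$. Suppose that a set $\mathcal U$ of agents satisfies

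$$(A^k)_{ij}\ge\alpha^D,\qquad a_{ii}\ge\sigma_0\qquad(i,j\in\mathcal U,\ \ t\le k\le4t),$$

and that

$$|\mathcal U|\,\sigma_0^{\nu\kappa}\alpha^{\kappa-1}\ge\alpha^{-2\epsilon}.\tag{12}$$

Then some problem with $p=1$ and $O(\log(1/\alpha))$ states satisfies (A1)–(A3) and has $\Lambda>0$. Each agent taken alone also satisfies (A1)–(A3).

*Proof:* Constants now depend on $\kappa,\epsilon,D$. We construct a two-parameter family of problems whose matrices become nonnegative at a complex value of the parameters. Growth at that value will force growth at a real one.

*Step 1. The family.* Put $W=|\mathcal U|t$. The rows of $A^t$ sum to one, so $W\le\alpha^{-D-1}$. By (12), $\alpha\sigma_0^\nu W^{1/\kappa}\ge\alpha^{-\epsilon/\kappa}$. Choose $\kappa'>\kappa$ with $(D+1)(1/\kappa-1/\kappa')\le\epsilon/(2\kappa)$. Then

$$\alpha\sigma_0^\nu W^{1/\kappa'}\ge\alpha^{-\epsilon/(2\kappa)}.\tag{13}$$

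Let $r=2^{1/\kappa'}$ and $\gamma=r/2$. Fix an even integer $m$ with $m\epsilon/(6\kappa)\ge2D+1$. Define the integer $J$ by $2\le W2^{-J-m}<4$, so that $J\to\infty$ as $\alpha\to0$.

The states are $0,\dots,J+m$, and all rewards are zero. From $j<J+m$, the target chain moves to $j+1$. Each behavior chain moves to $j+1$ or to $0$, with probability $1/2$ each. From $J+m$ all chains move to $0$. Thus $\xi(j)=2^{-j}\xi(0)$ and $\xi(0)\ge1/2$.

For $x\in[0,1/2]$ and $y\in[1/2,1]$, let $\phi=\sqrt y f$, where

$$f(0)=1,\qquad f(j)=0\ \ (1\le j\le J),\qquad f(J+j)=4^{j-m}\ \ (1\le j\le m).$$

Set $\lambda_i(0)=\lambda_i(J+m)=0$. Set $\lambda_i(1)=x/y$ for $i\in\mathcal U$, and $\lambda_i(1)=0$ for the other agents. All remaining values of $\lambda_i$ equal one.

At a state $1\le j<J+m$ the trace equals

$$\sqrt y\Big(\lambda_i(1)r^j+\sum_{l=1}^jr^{j-l}f(l)\Big),$$

and the last sum is at most $2$. At the two other states it equals $\sqrt y$. Therefore

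$$\hat G_i=y\,g_i^0+x\,g_i^1,\qquad\hat H_i=yf(S_i)^2,\tag{14}$$

where $g_i^0,g_i^1$ do not depend on $x,y$, and $|g_i^0|\le4$. The term $g_i^1$ vanishes unless an agent in $\mathcal U$ moves up from a state $j\ge J$. In that case

$$cW^{1/\kappa'}\le g_i^1=2r^j(\gamma f(j+1)-f(j))\le W.\tag{15}$$

Assumption (A1) holds because every state leads to $0$ with probability at least $1/2$. The expectation in (A2) is at most $(r^\kappa/2)^n$, and $r^\kappa<2$. Finally, $H_i\ge1/4$ and $G_i=-y\xi(0)+O((r/2)^J)\le-1/8$. This gives (A3), both for the network and for each agent.

*Step 2. An upper bound at complex parameters.* Through (14), the exponent $\Lambda(x,y)$ is defined for all complex $x,y$. It is the decreasing limit of $2^{-k}E\log\|\Psi_{2^k}\|$. Each of these functions is a finite average of logarithms of norms of matrix polynomials. Hence $\Lambda$ is subharmonic, or identically $-\infty$, in each variable separately, as in [13], [14].

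Let $Y=1/(\alpha t)\ge\alpha^{-\epsilon}/2$. At a given time, some $g_i^1$ is nonzero with probability at most $|\mathcal U|2^{1-J}\le C/t$. Estimating one step in the maximum norm gives

$$\Lambda(x,y)\le\frac5t+\frac Ct\log(1+W)\le\frac{C\log(1/\alpha)}t=:M_0\qquad(|x|,|y|\le Y).$$

We need the following form of the two-constants theorem. Let $I\subset[0,1]$ be a segment of length $1/2$, and let $Y$ be large. If a subharmonic function is at most $a$ on $I$ and at most $a+M_0$ on $|z|\le Y$, then it is at most $a+CM_0/\log Y$ on $|z|\le1$.

To see this, let $g$ be the Green function of $\mathbb C\setminus I$ with pole at infinity. It vanishes on $I$, is bounded on the unit disc, and exceeds $\log Y$ on $|z|=Y$. By the maximum principle, the function is at most $a+M_0g/\log Y$.

Suppose now that $\Lambda\le0$ on $[0,1/2]\times[1/2,1]$. Applying this estimate first in $x$ and then in $y$, we get

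$$\Lambda(\sqrt{-1},0)\le2CM_0/\log Y\le C/t.\tag{16}$$

*Step 3. A lower bound at the same point.* At $(x,y)=(\sqrt{-1},0)$, substitute $w_i=\sqrt{-1}\,v_i$. The local updates become

$$\theta_i'=\theta_i+\alpha g_i^1v_i,\qquad v_i'=v_i+\alpha g_i^1\theta_i.$$

Each step matrix is now nonnegative and dominates $\mathcal A$ entrywise. Fix $i_0\in\mathcal U$, and let $F$ be the diagonal entry of $\Psi_{4t}$ belonging to $\theta_{i_0}$. Always $F\ge\alpha^D$. By nonnegativity and stationarity, $4t\Lambda(\sqrt{-1},0)\ge E\log F$.

For $j\in\mathcal U$ and $t\le n<2t$, let $\mathcal E_{j,n}$ be the event that agent $j$ is in state $J$ at time $n$ and then moves up $m$ times. The expected number of these events is $\bar n=W\xi(0)2^{-J-m}\ge1$.

Events of different agents are independent. Two events of the same agent require disjoint climbs from $0$, so their joint probability is at most twice the product of their probabilities. The count thus has second moment at most $\bar n+2\bar n^2$. By the Cauchy–Schwarz inequality, some $\mathcal E_{j,n}$ occurs with probability at least $1/3$.

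On $\mathcal E_{j,n}$, keep only the terms of $F$ that do the following:

- go from $\theta_{i_0}$ to $\theta_j$ by consensus in $n$ steps;
- alternate between $\theta_j$ and $v_j$ for $m$ steps;
- return to $\theta_{i_0}$ by consensus.

Both travel times lie in $[t,4t]$, since $t\ge m$ for small $\alpha$. The alternation incurs the factor $a_{jj}$ at every step in AlgB, and at every second step in AlgA. By (13) and (15),

$$F\ge\alpha^{2D}\big(c\,\alpha\sigma_0^\nu W^{1/\kappa'}\big)^m\ge c\,\alpha^{2D-m\epsilon/(2\kappa)}.$$

Consequently,

$$4t\Lambda(\sqrt{-1},0)\ge\Big(\frac{m\epsilon}{6\kappa}-2D\Big)\log\frac1\alpha-C\ge\log\frac1\alpha-C.$$

For small $\alpha$ this contradicts (16). Hence $\Lambda(x,y)>0$ for some admissible real pair. ■

*3) A fixed problem on the complete graph:* Take the states $\{0,1\}$, the feature $\phi\equiv1$, rewards bounded by one, and a constant $\lambda$. The target chain always moves to state $1$, while every agent chooses its next state uniformly. Let $a_{ij}=1/N$, and assume that $\gamma\lambda>1/\sqrt2$. Put

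$$r=2\gamma\lambda,\qquad\kappa_0=\frac{\log2}{\log r}\in(1,2),\qquad a_0=\frac{2-\kappa_0}{2(\kappa_0-1)}.$$

We write $\Lambda_A$ and $\Lambda_B$ for the exponents of the two algorithms.

*Theorem 3:* For this problem the following hold.

a) For each $\kappa'\in(\kappa_0,2)$ there is $\beta_0>0$ such that $\Lambda_A\ge\beta>0$ whenever

$$\alpha\le1,\qquad\beta\le\beta_0,\qquad N^{1-\kappa'/2}(\alpha\beta)^{\kappa'/2}\ge\beta.\tag{17}$$

b) Let $\beta=\alpha$. There are $\alpha_0,c>0$ such that $\Lambda_B\le-c\alpha$ for all $N$ and all $\alpha\le\alpha_0$, whereas

$$\sup_{0<\alpha\le\alpha_0}(-\Lambda_A)=N^{-a_0+o(1)}\qquad(N\to\infty).$$

*Proof:* We have $\rho_j(n)=2\chi_j(n)$, where the $\chi_j(n)$ are independent fair bits, and $e_j(n+1)=r\chi_j(n)e_j(n)+1$. Thus $e_j=1+r+\dots+r^l$ with probability $2^{-l-1}$. For $z\ge1$ in the first bound and $z>0$ in the second, this gives

$$P\{e_j\ge z\}\ge\tfrac12z^{-\kappa_0},\qquad E\min\{1,e_j^2/z^2\}\le Cz^{-\kappa_0}.\tag{18}$$

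*Step 1. The norm cannot fall quickly.* Consider the homogeneous recursion of AlgA with a common $\theta$. Put

$$v_j=-\sqrt{\alpha/(\beta N)}\,w_j,\qquad h=2(1-\gamma)\sqrt{\alpha\beta/N},\qquad c_j(n)=h\chi_j(n)e_j(n).$$

In the Euclidean space of vectors $x=(\theta,v)$, the recursion is

$$x(n+1)=\Big(\mathrm{diag}\{1,(1-\beta)I\}+\sum_jc_j(n)K_j\Big)x(n).\tag{19}$$

Here $K_jx$ has $\theta$-coordinate $-v_j$, $v_j$-coordinate $\theta$, and zeros elsewhere. The $K_j$ are skew-symmetric, so taking the inner product with $x(n)$ gives

$$\|x(n+1)\|\ge(1-\beta)\|x(n)\|\tag{20}$$

for every realization of the data.

*Step 2. Isolated large traces.* Choose the constants in this order:

- an even $m$ with $m(\kappa'/\kappa_0-1)\ge2$;
- a number $\delta\in(0,1)$ with $(1+2\cdot3^m\delta)^{m+1}\le1.01$;
- $p_0=3\cdot2^{-m-6}$, and $B_0$ with $p_0B_0\log2\ge12(m+1)$.

Define $z$ by $Nz^{-\kappa_0}=B_0\beta$. By (17), $hz\ge c\,h^{1-\kappa'/\kappa_0}$. Since $h\le2\sqrt{\beta_0}$, a sufficiently small $\beta_0\le1/2$ ensures

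$$z\ge1,\qquad hz\ge\max\{5,1/\delta\},\qquad h(hz)^m\ge16.$$

Let $\mathcal B_n$ be the event that some agent $i$ has $e_i(n)\ge z$ and $\sum_{j\ne i}e_j(n)^2\le\delta^2z^2$. At most one agent can qualify. By (18), the second condition fails with probability at most $C\delta^{-\kappa_0}B_0\beta$, which is at most $1/2$ for small $\beta_0$. By independence, $P(\mathcal B_n)\ge B_0\beta/4$.

*Step 3. Such a trace doubles the norm.* Condition on the bits before time $n$, suppose that $\mathcal B_n$ holds with agent $i$, and normalize $x(n)=(\theta,v)$ to unit length. We show that $\|x(n+m+1)\|\ge2$ with conditional probability at least $p_0$.

With probability $2^{-m-1}$ we have $\chi_i(k)=1$ for $n\le k\le n+m$. Assume this. At these times $c_i(k)\ge hz$. Since $e_j(k+1)\le3e_j(k)$, the vector of the other $c_j(k)$ has norm at most $3^m\delta hz$.

Each step matrix in (19) therefore equals $c_i(k)(K_i+\Delta_k)$ with $\|\Delta_k\|\le2\cdot3^m\delta$. Also, $K_i^2=-P_i$, where $P_i$ is the projection on the coordinates $(\theta,v_i)$.

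If $\|P_ix(n)\|\ge1/2$, then $\|x(n+m+1)\|\ge0.49(hz)^{m+1}\ge2$.

Otherwise $\sum_{j\ne i}v_j^2\ge3/4$. Let $\mathcal I=\{j\ne i:\chi_j(n+1)=0\}$. By symmetry, $\sum_{j\in\mathcal I}v_j^2\ge3/8$ with probability at least $1/2$. Assume this too, and condition on all bits except $\chi_j(n)$, $j\in\mathcal I$.

The remaining bits affect no later step matrix, because $c_j(n+1)=0$ and $e_j(n+2)=1$ for $j\in\mathcal I$. So the product of the matrices at times $n+1,\dots,n+m$ is fixed. It equals $\Gamma(\pm P_i+\Delta)$, with $\Gamma\ge(hz)^m$ and $\|\Delta\|\le0.01$.

Let $(u_0,u_1,\dots,u_N)$ be the first row of $\pm P_i+\Delta$. Then

$$\theta(n+m+1)=\text{const}+\Gamma h\sum_{j\in\mathcal I}\chi_j(n)\,e_j(n)(u_j\theta-u_0v_j).$$

We have $|u_0|\ge0.99$, $\sum_{j\ge1}u_j^2\le10^{-4}$ and $e_j\ge1$. Hence the coefficient vector of the bits has norm at least $\Gamma h/2$.

An affine function $S$ of independent fair bits satisfies $ES^4\le3(ES^2)^2$. The Paley–Zygmund inequality now gives $|\theta(n+m+1)|\ge\Gamma h/8\ge2$ with probability at least $3/16$. The three probabilities multiply to $p_0$.

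*Step 4. Conclusion.* By (20) and Steps 2 and 3,

$$E\log\frac{\|x(n+m+1)\|}{\|x(n)\|}\ge\frac{p_0B_0\beta\log2}4-2(m+1)\beta\ge(m+1)\beta.$$

Summing over consecutive blocks proves a).

For b), note that (A1)–(A3) hold for every $\kappa\in(1,\kappa_0)$, since $r^\kappa<2$, $H_i=1$ and $G_i=-(1-\gamma)/(1-\gamma\lambda)$. Also, $\ell=1$ and $\sigma=1/N$.

For AlgB, $Q=(\alpha/N)^{\kappa-1}$, so Theorem 1 applies uniformly in $N$. For AlgA it applies when $\alpha=cN^{-(2-\kappa)/(2\kappa-2)}$. Letting $\kappa\uparrow\kappa_0$ gives the lower bound on the supremum.

For the upper bound, take $\alpha_0$ below the $\beta_0$ of one fixed exponent in a). Then AlgA diverges on any fixed interval $[\alpha_1,\alpha_0]$, $\alpha_1>0$, for large $N$. Given any $\kappa'\in(\kappa_0,2)$, part a) therefore shows that stability requires $\alpha<N^{-(2-\kappa')/(2\kappa'-2)}$ for large $N$. By (20), $-\Lambda_A\le2\alpha$. Let $\kappa'\downarrow\kappa_0$. ■

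## IV. Discussion

Theorems 1 and 2 match on rapidly mixing networks.

*Corollary 1:* Fix $\kappa\in(1,2)$ and $\delta\in[0,1]$. Consider networks satisfying (A4) with $\ell=N^{o(1)}$, in which both $\sigma$ and $\min_ia_{ii}$ equal $N^{-\delta+o(1)}$. Let $\alpha=N^{-a}$ with $a>0$, and put

$$a^*=\max\Big\{0,\ \frac{1-\nu\kappa\delta}{\kappa-1}\Big\}.$$

If $a>a^*$, then for every $K,p$ and all large $N$ the algorithm is stable on all problems satisfying (A1)–(A3). If $a<a^*$, there is a $K$ such that, for all large $N$, it diverges on some such problem with $p=1$.

*Proof:* If $a>a^*$, both $\alpha$ and $Q$ decay as powers of $N$, so (6) holds. If $a<a^*$, apply Theorem 2 with $\mathcal U$ equal to the whole network, $D=1+1/a$ and a small $\epsilon$. ■

| Network | $a^*$ for AlgA | $a^*$ for AlgB |
|---|---|---|
| Bounded-degree expander | $\frac1{\kappa-1}$ | $\frac1{\kappa-1}$ |
| Expander of degree $N^{1/\kappa}$ | $\frac1{2(\kappa-1)}$ | $0$ |
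| Complete graph | $\frac{2-\kappa}{2(\kappa-1)}$ | $0$ |

The table assumes regular graphs with equal weights, including the self-weight. Consensus on the auxiliary variables lowers the critical exponent exactly when the degree grows polynomially. At degree $N^{1/\kappa}$ it removes the polynomial penalty, which AlgA pays at every degree. The penalty can be large: for $\gamma\lambda=0.9$, Theorem 3 gives a best rate of about $N^{-2.29}$.

The proofs show where $\nu$ comes from. A large trace persists for several steps and passes the error back and forth between $\theta_i$ and $w_i$. AlgB dilutes this loop at every step, while AlgA dilutes it only at every second step. The loop therefore amplifies once the trace exceeds about $1/(\alpha\sigma^\nu)$. The quantity $Q$ measures how many such traces the network can produce in one relaxation time $1/\alpha$.

The instability is caused by cooperation. By Theorem 1 with $N=1$, each agent in our examples is stable alone at all sufficiently small equal step sizes. There is no conflict with [1], [2], since $Q\to0$ when $N$ is fixed and $\alpha\to0$.

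Theorem 2 also applies to slowly mixing networks. On a large $d$-dimensional torus with equal weights on each agent and its neighbors, take $\mathcal U$ to be a box of side $\lfloor\sqrt t\rfloor$. The local central limit theorem gives $(A^k)_{ij}\ge ct^{-d/2}$ on this box for $t\le k\le4t$. Condition (12) then holds for small $\epsilon$ whenever $d>2(\kappa-1)$. Thus, for $\kappa<2$ and a suitable $K$, no sufficiently small step size is safe on all planar tori and all problems in the class.

The results have several limitations:

- The problem in Theorem 2 depends on $\alpha$ and on the network. Sharpness for a single fixed problem is proved only on the complete graph.
- We do not prove a matching stability bound for slowly mixing networks or for $\kappa\ge2$.
- Condition (17) is not claimed to be sharp when $\alpha\ne\beta$.
- Time-varying networks, truncated traces and the quality of the two limit points are not treated.

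## V. Conclusion

We have determined the worst-case exponent of the stable step size for two distributed GTD2(λ) algorithms. The result holds for uniformly mixing, well-conditioned problems with trace moments of order $\kappa\in(1,2)$, on rapidly mixing networks whose self-weights are comparable to the largest weight. Adding agents can turn a stable recursion into a divergent one. Consensus on the auxiliary variables removes the resulting polynomial loss on sufficiently dense networks. On the complete graph, its advantage in convergence rate grows as a power of $N$ already for a two-state problem.
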